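# A COMPLETENESS THEOREM FOR EXTRAGRADIENT AND SPLITTING SCHEMES WITH PRESCRIBED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two finite schemes with prescribed real coefficients, built from metric projections, monotone Lipschitz mappings, nonexpansive mappings, resolvents and linear operators, give the same result for all data in Hilbert spaces. This happens exactly when the equality follows from linear algebra, the resolvent identity, and the fact that each projection is a sunny retraction onto a convex set. For rational coefficients it can be decided in polynomial time. In infinite dimension we also find the least number of evaluations of each operator with which a deterministic algorithm can compute the result of such a scheme exactly. Finite dimension is different: for every $d$, the metric projection satisfies an identity in $\mathbb R^d$ that fails in $\mathbb R^{d+1}$, and recognizing the identities valid in $\mathbb R^d$ is coNP-hard.

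**Key Words and Phrases:** Extragradient method, metric projection, monotone mappings, nonexpansive mappings, equivalence of algorithms, oracle complexity.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 49J40, 68Q25.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and the metric projection $P_C$ onto it. Suppose that $A$ is monotone and $k$-Lipschitz, and that $S$ is nonexpansive with values in $C$. Thus

$$\langle Au-Av,u-v\rangle\ge0,\qquad \|Au-Av\|\le k\|u-v\|,\qquad \|Su-Sv\|\le\|u-v\|.$$

Write $F(S)$ for the fixed point set of $S$, and put

$$\Omega=\{u\in C:\ \langle Au,v-u\rangle\ge0\ \text{ for all } v\in C\}.$$

Korpelevich (Ref. 1) found points of $\Omega$ in Euclidean space by the extragradient iteration

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad 0<\lambda<1/k. \tag{1}$$

Nadezhkina and Takahashi (Ref. 2) combined it with a Mann step for $S$ and proved the following.

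**Theorem 1.1.** *Assume that $F(S)\cap\Omega\ne\emptyset$, and that $\{\lambda_n\}$ and $\{\alpha_n\}$ stay in compact subsets of $(0,1/k)$ and $(0,1)$, respectively. For $x_0\in C$, put*

$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n).\end{cases}\tag{2}$$

*Then $\{x_n\}$ and $\{y_n\}$ have a common weak limit, which belongs to $F(S)\cap\Omega$.*

Many modifications of (1) and (2) have been proposed. That of Ceng, Petruşel and Yao (Ref. 3) inserts a third projection, with a parameter $\beta_n\in[0,1]$:

$$\begin{cases}z_n=x_n-\lambda_nAx_n,\\ y_n=P_C[(1-\beta_n)z_n+\beta_nP_Cz_n],\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n).\end{cases}\tag{3}$$

The metric projection is *sunny*: it is constant on the ray from $P_Cz$ through $z$. Hence (2) and (3) generate the same sequences. They do so because of a nonlinear identity, which no linear rearrangement of the formulas reveals.

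This raises two questions about all methods of this type. Which other identities can make two methods coincide? How many projections and evaluations does a given method really require?

The closest earlier work known to us is that of Zhao, Lessard and Udell (Refs. 5-6). They use transfer functions to detect methods that make the same operator calls, up to shifts and related transformations. This does not identify (2) with (3), whose calls differ. Ryu (Ref. 7) classified certain splittings in which each resolvent is evaluated once. Performance estimation (Refs. 8-9) can test a given identity by a semidefinite program when interpolation conditions are available, but it does not describe the valid identities or the cost of other implementations.

We answer both questions for finite schemes with prescribed coefficients. The schemes may involve any number of general convex sets, monotone Lipschitz mappings, nonexpansive mappings, resolvents, and linear operators with their adjoints.

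- Four elementary laws, listed as (L1)-(L4) below, imply every identity valid in all Hilbert spaces. For rational coefficients, validity is decidable in polynomial time (Theorem 3.1).
- In infinite dimension, one explicit implementation of a scheme minimizes the numbers of calls to all operators simultaneously. The minimum is over all deterministic algorithms that compute the result exactly, including adaptive and nonlinear ones. Equivalent schemes of minimal cost make the same nonlinear calls (Theorem 3.2).
- Each space $\mathbb R^d$ has projection identities that fail in $\mathbb R^{d+1}$, much as matrix algebras have polynomial identities depending on their size (Ref. 10). For each fixed $d$, the decision problem is coNP-hard (Theorem 3.3).

Our symbolic procedure is related to decision procedures for linear arithmetic with uninterpreted functions (Ref. 11) and for noncommutative identities (Ref. 12). The lower bounds use the resisting oracle idea of Nemirovsky and Yudin (Ref. 13). The main geometric step is Lemma 2.2. It shows that an unknown convex set can be revealed in such a way that a projection has an open set of possible values, unless its argument is already in the set or lies on a known normal ray.

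## 2. Preliminaries

Fix $k>0$ and finitely many names of each of five kinds: sets $C$; mappings $A$; mappings $S$, each having one of the sets as its *target*; operators $B$; and linear operators $L$. We use the same letter for all names of one kind. Fix also *inputs* $\xi_1,\dots,\xi_m$, each either free or assigned to one of the sets.

The *oracles* are the projections $P=P_C$, the mappings $A$ and $S$, the resolvent families $J=(J_r)_{r>0}$ of the operators $B$, and the operators $L$ and $L^*$. We call $L$ and $L^*$ linear oracles, and the others nonlinear.

A *Hilbert problem* on $H$ interprets these names as follows. Each $C$ is nonempty, closed and convex, and $P_C$ is its metric projection. Each $A:H\to H$ is monotone and $k$-Lipschitz. Each $S$ is a nonexpansive mapping of $H$ into its target. Each $B$ is maximal monotone, with $J_r=(I+rB)^{-1}$. Each $L$ is a bounded linear operator on $H$, with adjoint $L^*$. The inputs are vectors of $H$, and assigned inputs lie in their sets.

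A Hilbert problem is *regular* if, in addition:

- each $C$ is the convex hull of finitely many points;
- each $A$ and each $B$ is the gradient of a smooth function $f$ with $\sup_z\|\nabla^2f(z)-\frac k2I\|<\frac k2$;
- each $S$ has a Lipschitz constant less than $1$, and $\|L\|<1$ for each $L$;
- some point $o$ lies in all the sets and satisfies $Ao=Bo=0$ and $So=o$ for all $A,B,S$.

At the other extreme, an *algebraic problem* consists of a real vector space $X$, convex sets $C\subset X$, inputs as above, and arbitrary self-mappings of $X$ as oracles, subject only to these laws:

**(L1)** $P_C$ and each $S$ with target $C$ take values in $C$, and $P_Cz=z$ for $z\in C$;

**(L2)** $P(Pz+t(z-Pz))=Pz$ for $t\ge0$;

**(L3)** $J_r\big(J_sz+\frac rs(z-J_sz)\big)=J_sz$ for $r,s>0$;

**(L4)** $L$ and $L^*$ are linear.

Every Hilbert problem is algebraic. Indeed, (L2) follows from the characterization

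$$p=P_Cz\iff p\in C\ \text{ and }\ \langle z-p,q-p\rangle\le0\ \text{ for all }q\in C, \tag{4}$$

and (L3) follows from $(z-J_sz)/s\in B(J_sz)$; see Ref. 4.

A *scheme* is a finite list of *lines*, beginning with the inputs. Each later line is either a prescribed real linear combination of earlier lines or a *call*, that is, an oracle applied to an earlier line. A resolvent call has a prescribed parameter $r$. Some lines are designated as outputs. For example, any finite number of steps of (1), (2) or (3) is a scheme. Two schemes are compared by writing one after the other with shared inputs.

The *symbolic run* of a scheme assigns to each line a formal linear combination of *symbols*. The first symbols are the inputs. Each later symbol $b$ is created by a call, and $\partial b$ denotes the symbolic value of the argument of that call. A symbol is *marked for $C$* if it is an input assigned to $C$, or was created by $P_C$ or by an $S$ with target $C$.

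Linear combinations are evaluated formally. A call to $T$ whose argument has symbolic value $z$ is evaluated by the first applicable rule:

**(R1)** If $T=P_C$ and $z$ is a convex combination of symbols marked for $C$, the value is $z$.

**(R2)** If $T=P_C$ and $z=b+t(\partial b-b)$ for a symbol $b$ of $T$ and some $t\ge0$, the value is $b$.

**(R3)** If $T=J_r$ and $z=b+\frac rs(\partial b-b)$, where $b$ was created by the resolvent $J_s$ of the same operator, the value is $b$.

**(R4)** If $T=A$ or $T=S$, and $z=\partial b$ for a symbol $b$ of $T$, the value is $b$.

**(R5)** If $T$ is linear and $z=\sum c_b\,\partial b$, a possibly empty sum over symbols of $T$, the value is $\sum c_b\,b$.

If no rule applies, the value is a new symbol $b$ of $T$, with $\partial b=z$.

Let $V$ be the vector space with the symbols as a basis, and let $V_T$ be the span of the symbols of $T$. Extend $\partial$ linearly to $V$, with $\partial\xi_i=0$. We split $V$ into *blocks*. Each input and each symbol of a nonlinear oracle spans its own block, and $V_T$ is a single block when $T$ is linear.

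Let $W$ be the smallest subspace that contains the inputs and the symbolic outputs and is invariant under $\partial$ and under the coordinate projections onto the blocks. Put

$$c_T=\dim(W\cap V_T). \tag{5}$$

Given an algebraic problem, the *evaluation map* $\iota:V\to X$ is the linear map that sends each symbol to the actual value of the line that created it.

**Lemma 2.1.** *In every algebraic problem, $\iota$ sends the symbolic value of each line to its actual value.*

**Proof.** Use induction on the lines. Rule (R1) is justified by (L1) and convexity. Rules (R2), (R3) and (R5) are justified by (L2), (L3) and (L4). Rule (R4) repeats an earlier call. □

We now construct problems for which $\iota$ is injective. A *position* is a regular problem, with a chosen point $o$, together with a finite list of *recorded* calls $a_j=T_jy_j$ valid in that problem. We require:

**(P0)** The point $o$, the inputs and the recorded answers $a_j$ are linearly independent.

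**(P1)** Each $C$ is the convex hull of its *marked points*. These are $o$, the inputs assigned to $C$, and the recorded answers of $P_C$ and of the mappings $S$ with target $C$.

**(P2)** If $p=P_Cy'$ is recorded, then $\langle y'-p,q-p\rangle<0$ for every marked point $q\ne p$ of $C$.

If $\dim H\ge m+1$, there is an initial position with no recorded calls. Take $o,\xi_1,\dots,\xi_m$ orthonormal, define the sets by (P1), and put $Az=Bz=\frac k2(z-o)$, $Sz=o$ and $L=0$.

A call $Ty$ is *forced* in a position in the following cases:

- $T=P_C$, and either $y\in C$ or $y=p+t(y'-p)$ for some $t\ge0$ and some recorded call $p=P_Cy'$;
- $T=J_r$, and either $y=o$ or $y=p+\frac rs(y'-p)$ for a recorded call $p=J_sy'$ of the same operator;
- $T=A$ or $T=S$, and $y$ is $o$ or a recorded argument of $T$;
- $T$ is linear, and $y$ lies in the span of its recorded arguments.

An *extension* of a position is a position with the same $o$ and inputs whose list begins with the old list. By (P1) and (L1)-(L4), a forced call has the same answer in all extensions.

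**Lemma 2.2.** *Suppose that $Ty$ is not forced. Let $E\ne H$ be a finite-dimensional subspace containing $o$, the inputs, $y$, and all recorded arguments and answers. Then there is an extension with exactly one more recorded call, $a=Ty$, such that $a\notin E$.*

**Proof.** The complement of $E$ is dense in $H$, and $a\notin E$ will give (P0). We treat each type of oracle in turn, leaving unmentioned data unchanged.

*Case 1: $T=P_C$.* Let $U$ be the open set of points $a$ such that

$$\langle y-a,q-a\rangle<0\quad\text{for all marked points }q\text{ of }C, \tag{6}$$

$$\langle y'-p,a-p\rangle<0\quad\text{for all recorded calls }p=P_Cy'. \tag{7}$$

We show that $U\ne\emptyset$. Put $c=P_Cy$ and $u=y-c$. Since the call is not forced, $u\ne0$.

If $c$ is not a recorded answer of $P_C$, put $h=u$. Otherwise let $c=P_Cy''$ be the unique recorded call with this answer, and put

$$u''=y''-c,\qquad h=\frac u{\|u\|}-\frac{u''}{\|u''\|}.$$

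Here $u''\ne0$, by (P2) with $q=o$. Also $h\neq0$, since the call is not forced. Hence $\langle h,u\rangle>0>\langle h,u''\rangle$.

In both situations $\langle h,u\rangle>0$. Moreover, $\langle h,q-c\rangle\ge0$ for every marked point $q$ with $\langle u,q-c\rangle=0$; in the second situation this uses $\langle u'',q-c\rangle\le0$. For $a=c+th$ we have

$$\langle y-a,q-a\rangle=\langle u,q-c\rangle-t\langle h,u+q-c\rangle+t^2\|h\|^2.$$

The first term is nonpositive by (4), and when it vanishes the coefficient of $t$ is negative. Thus (6) holds for small $t>0$.

If $p\ne c$, then (P1) and (P2) give $\langle y'-p,c-p\rangle<0$, so (7) holds for small $t$. If $p=c$, the left side of (7) is $t\langle u'',h\rangle<0$. Therefore $U\neq\emptyset$.

Choose $a\in U\setminus E$ and replace $C$ by $C'=\operatorname{conv}(C\cup\{a\})$. By (4), (6) and (7), all recorded projections remain valid, $P_{C'}y=a$, and (P2) holds.

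*Case 2: $T=S$, with target $C$.* The open set defined by (7) contains $(1-t)Sy+to$ for $0<t\le1$. Hence it contains points $a\notin E$ arbitrarily close to $Sy$. Fix a Lipschitz function $\varphi:H\to\mathbb R$ with $\varphi(y)=1$ that vanishes at $o$ and at the recorded arguments of $S$. Put

$$C'=\operatorname{conv}(C\cup\{a\}),\qquad S'z=P_{C'}\big(Sz+\varphi(z)(a-Sy)\big).$$

For $a$ close enough to $Sy$, the Lipschitz constant of $S'$ is less than $1$. We have $S'y=a$ and $S'o=o$, and the recorded values of $S$ are preserved. The recorded projections and (P2) are preserved by (7).

*Case 3: $T=A$.* Fix a smooth radial cutoff $\varphi$ that equals $1$ near $y$ and is supported in a closed ball avoiding $o$ and the recorded arguments of $A$. Add $\varphi(z)\langle v,z-y\rangle$ to the potential of $A$. This changes the Hessian uniformly by $O(\|v\|)$ and changes $Ay$ to $Ay+v$. It preserves $Ao$ and the recorded values. Choose $v$ small with $Ay+v\notin E$.

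*Case 4: $T=J_r$.* Put $c=J_ry$, so that $y=c+rBc$. If $c=o$, then $y=o$. If $c=J_sy'$ is recorded, then $y=c+\frac rs(y'-c)$, because $B$ is single-valued. Both possibilities are excluded.

We may therefore fix a cutoff $\varphi$ as in Case 3, centered at $c$, whose support avoids $o$ and the recorded answers of $J$. For $a\notin E$ near $c$, put $v=(y-a)/r-Ba$, which tends to $0$ as $a\to c$. Add $\varphi(z)\langle v,z-c\rangle$ to the potential of $B$. For $a$ close enough to $c$, the problem remains regular and the new operator $B'$ satisfies $a+rB'a=y$. It agrees with $B$ at $o$ and at the recorded answers of $J$, so the recorded calls remain valid.

*Case 5: $T=L$.* Let $y^\perp\ne0$ be the component of $y$ orthogonal to the recorded arguments of $L$, and let $e\perp E$ be a unit vector. Put

$$L'=L+t\langle y^\perp,\cdot\rangle e,\qquad\text{so that}\qquad (L')^*=L^*+t\langle e,\cdot\rangle y^\perp.$$

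All recorded values of $L$ and $L^*$ are preserved. We have $L'y\notin E$ for all but at most one $t$, and $\|L'\|<1$ for small $t$. The case $T=L^*$ is symmetric. □

A *resisting run* answers a finite sequence of calls, presented one at a time, starting from the initial position. A forced call is answered by the current problem. Any other call is answered and recorded by Lemma 2.2. In that lemma we take $E$ to be the span of $o$, the inputs, the current argument, all earlier arguments and answers, and any further vectors *announced* so far. Only finitely many vectors may be announced. All answers given are valid in the final problem.

Let $a_j=T_jy_j$ be the recorded calls, and let $E_1\subset E_2\subset\cdots$ be the subspaces used for them. Let $G$ be the span of the inputs and the $a_j$. These vectors form a basis of $G$, and coefficients will refer to this basis. We have $o\notin G$, and

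$$g\in G\cap E_j\quad\Longrightarrow\quad g\text{ has coefficient }0\text{ at }a_i\text{ for every }i\ge j. \tag{8}$$

Indeed, otherwise the last $a_i$ occurring in $g$ would belong to $E_i$.

**Lemma 2.3.** *Let a resisting run answer an arbitrary finite sequence of calls, followed by the calls of a scheme $\Phi$. In the final problem, the evaluation map of $\Phi$ has the following properties.*

*(a) It is injective.*

*(b) If $b$ is a symbol of a nonlinear oracle $T$, then $\iota b=T(\iota\partial b)$ is a recorded call, with the same parameter if $T$ is a resolvent.*

*(c) If $b$ is a symbol of a linear oracle $T$, then $\iota\partial b$ lies in the span of the recorded arguments of $T$. Hence $\iota b$ lies in the span of its recorded answers.*

**Proof.** We use induction on the symbols, starting with the independent inputs. Let $b$ be a symbol of $T$, let $V'$ be the span of the older symbols, and put $z=\partial b$ and $y=\iota z$. By induction, $\iota$ maps $V'$ injectively into $G$, and the following holds:

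$(*)$ If a vector of $\iota V'$ has a nonzero coefficient at a recorded answer $a_j$ of a nonlinear oracle, then $a_j=\iota b'$ and $y_j=\iota\partial b'$ for an older symbol $b'$ of that oracle.

If the call $Ty$ is not forced when it is made, then it is recorded and its answer lies outside $\iota V'$. All assertions follow. Assume therefore that it is forced.

Suppose first that $T$ is nonlinear. We have $y\ne o$, since $y\in G$. If $T=P_C$ and $y$ belongs to the current set $C$, then $y$ is a convex combination of marked points. By (P0) and $(*)$, those of positive weight are images of older symbols marked for $C$. By injectivity on $V'$, rule (R1) would then apply to $z$. This is impossible, since $b$ was created.

Consequently there is a recorded call of the same oracle such that

$$y=a_j+t(y_j-a_j),\qquad \iota b=a_j.$$

Here $t\ge0$ for a projection, $t=r/s$ for a resolvent, and $t=1$ for $A$ or $S$. If $a_j=\iota b'$ for an older symbol $b'$ of $T$, then $z=b'+t(\partial b'-b')$, and one of (R2)-(R4) would apply. So by $(*)$, every vector of $\iota V'$ has coefficient $0$ at $a_j$. This proves injectivity on $V'\oplus\mathbb Rb$.

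Furthermore, $y-(1-t)a_j=ty_j$ belongs to $G\cap E_j$ and has coefficient $t-1$ at $a_j$. By (8), $t=1$. Thus $y=y_j$, and $r=s$ in the resolvent case. This proves (b).

Suppose now that $T$ is linear. Then (c) holds because the call is forced. By (R5), the arguments of the symbols of $T$ up to and including $b$ are linearly independent in $V'$, and so are their images under $\iota$. The operator $T$ is injective on the span of its recorded arguments, since its recorded answers are independent. Hence the images of these symbols are independent. They lie in the span of the recorded answers of $T$, whereas the images of the other older symbols lie in the span of the remaining basis vectors of $G$. This proves (a). □

The last lemma is needed only for the finite-dimensional result.

**Lemma 2.4.** *Let $C\subset\mathbb R^d$ be an intersection of finitely many closed balls, with nonempty interior. Put $D(a,y)=P_C(y+a)-P_Cy$. If $a\ne0$ and $b\ne0$, then $D(a,y+b)\ne D(a,y)$ for some $y$.*

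**Proof.** The set $C$ is compact and strictly convex, so $\langle b,\cdot\rangle$ has a unique maximizer $s(b)$ on $C$. Apply (4) to $y+tb$, divide by $t$, and let $t\to\infty$. This gives $P_C(y+tb)\to s(b)$ for every $y$. Hence $D(a,y+nb)\to0$.

If $D(a,\cdot)$ were $b$-periodic, it would therefore vanish identically. Then $P_C(na)=P_C(-na)$ for all $n$, and so $s(a)=s(-a)$. This would place $C$ in a hyperplane, a contradiction. □

## 3. Completeness Theorem

We first show that (L1)-(L4) account for all identities. We then determine the cost of a scheme and examine the role of the dimension.

**Theorem 3.1.** *Let $\Phi$ be a scheme with $m$ inputs and $\nu$ calls, and fix a Hilbert space $H$ with $\dim H\ge m+\nu+1$. For two lines of $\Phi$, the following are equivalent:*

*(i) they have the same symbolic value;*

*(ii) they are equal in every algebraic problem;*

*(iii) they are equal in every Hilbert problem;*

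*(iv) they are equal in every regular problem on $H$.*

*A line belongs to $C$ in every Hilbert problem if and only if its symbolic value is a convex combination of symbols marked for $C$.*

*If all coefficients and resolvent parameters are rational, then the symbolic values and the numbers $c_T$ can be computed in time polynomial in the binary length of $\Phi$.*

**Proof.** Lemma 2.1 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) is clear.

For (iv)⇒(i), answer the calls of $\Phi$ by a resisting run on $H$ with no announced vectors. Each argument lies in the span of the inputs and the earlier answers. Hence every subspace $E$ used has dimension at most $m+\nu$, and Lemma 2.2 applies. By Lemma 2.3, the evaluation map of the final regular problem is injective. Lemma 2.1 now gives (i).

Suppose next that a line $v$ always belongs to $C$. Append the call $P_Cv$. By the equivalence just proved, applied to the longer scheme, this call has the same symbolic value as $v$. So it is evaluated by (R1) or (R2), and in either case its value is a convex combination of marked symbols. The converse follows from Lemma 2.1.

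It remains to bound the running time. The rules require only linear algebra and sign tests in dimension at most $m+\nu$. It therefore suffices to bound the lengths of the rational numbers that occur.

Let $M$ be the vector space whose basis consists of the formal words $T_1\cdots T_sb$, where $s\ge0$, the $T_i$ are linear oracles, and $b$ is an input or a symbol of a nonlinear oracle. Define a linear map $\varepsilon:V\to M$ by $\varepsilon b=b$ for these symbols, and by $\varepsilon b=T\varepsilon(\partial b)$ for symbols of a linear oracle $T$. This map is injective, by induction on the symbols. Indeed, the arguments of the symbols of a linear oracle are independent, prefixing by $T$ is injective, and different blocks use disjoint sets of words.

Under $\varepsilon$, the value of each line is a prescribed combination of earlier values, a copy of an earlier value, an earlier value prefixed by a letter, or a single symbol. Hence the product of the denominators of all coefficients is a common denominator for all coordinates in $M$. The $\ell^1$-norm of each value is at most $\prod\max\{1,\sum|c|\}$, with one factor for each linear combination and the sum taken over its coefficients. Thus all coordinates in $M$ have polynomial length.

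Every symbol is the value of a line. By injectivity of $\varepsilon$, the coordinates of a line in $V$ therefore solve a nonsingular system of order at most $m+\nu$ whose entries have polynomial length. They have polynomial length by Cramer's rule. The space $M$ is used only for this estimate and is never computed.

Finally, a basis of $W$ is found by repeatedly applying $\partial$ and the block projections to the inputs and outputs, retaining only independent vectors. Each retained vector results from at most $\dim V$ applications. So $W$ and the numbers (5) are also computable in polynomial time. □

**Remark 3.1.** All classes of problems between the regular and the algebraic ones have the same identities. Nothing changes if one assumes that $A$ is inverse-strongly monotone, that $J_r$ is a proximal mapping, or that $F(S)\cap\Omega\ne\emptyset$. Mappings defined only on $C$ are covered by extension and restriction, for schemes that evaluate them only there. Moreover, every identity valid in all Hilbert spaces remains valid in Banach spaces for sunny retractions onto convex sets and resolvents of $m$-accretive operators, since these satisfy (L1)-(L3).

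By an *algorithm* we mean a deterministic procedure that receives the inputs, makes a bounded number of calls, and returns finitely many vectors. Each call and each returned vector may be an arbitrary function of the inputs and the earlier answers. In particular, an algorithm may use inner products, branching and projections onto auxiliary half-spaces.

**Theorem 3.2.** *Let $\Phi$ be a scheme, let $c_T$ be given by (5), and let $H$ be infinite-dimensional.*

*(a) Some scheme with exactly $c_T$ calls to each oracle $T$ has the same outputs as $\Phi$ in every algebraic problem.*

*(b) Suppose that an algorithm returns exactly the outputs of $\Phi$ in every regular problem on $H$. Then there is one such problem on which it makes at least $c_T$ calls to every oracle $T$.*

*(c) Suppose that a scheme $\Psi$ has the same outputs as $\Phi$ in every regular problem on $H$. Then, for each symbol $b\in W$ of a nonlinear oracle, $\Psi$ has a call with the same oracle and parameter whose argument equals $\iota\partial b$ in every algebraic problem. Distinct symbols correspond to distinct calls.*

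*In particular, equivalent schemes with the least possible numbers of calls make the same nonlinear calls, up to order.*

**Proof.** (a) The space $W$ is the direct sum of its intersections with the blocks. In each intersection choose a basis whose vectors have distinct last symbols. For an input or a symbol of a nonlinear oracle that lies in $W$, choose the symbol itself. Order the resulting basis of $W$ by last symbols.

Let $w\in V_T$ be one of these basis vectors. Then $\partial w$ belongs to $W$ and involves only symbols older than the last symbol of $w$. Hence it is a linear combination of preceding basis vectors. In every algebraic problem $\iota w=T(\iota\partial w)$, by Lemma 2.1 and, if $T$ is linear, by (L4).

Thus one call suffices for each basis vector other than the inputs. The outputs are linear combinations of the values obtained.

(b) Answer the calls of the algorithm by a resisting run, and let $a_1,\dots,a_l$ be the answers recorded during this stage. Announce the vectors that the algorithm returns, and continue the run with the calls of $\Phi$. All answers remain valid in the final problem. On that problem the algorithm therefore makes the same calls and returns the same vectors, which must be the outputs of $\Phi$.

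Let $G_0$ be the span of the inputs and $a_1,\dots,a_l$. We claim that

$$\iota W\subset G_0. \tag{9}$$

If no further call was recorded, then $G=G_0$ and there is nothing to prove. Otherwise, (8) gives $G\cap E_{l+1}=G_0$. Put $W_0=\iota^{-1}(G_0)$. This subspace contains the inputs. It also contains the symbolic outputs, because their images lie in $G$ and were announced.

By Lemma 2.3, $\iota$ maps different blocks into the spans of disjoint sets of basis vectors of $G$. Since $G_0$ is spanned by basis vectors, $W_0$ is invariant under the block projections.

Let $v\in W_0$ lie in a block of an oracle $T$. By Lemma 2.3(b) and (c),

$$\iota\partial v=\sum_j\gamma_jy_j,\qquad \iota v=\sum_j\gamma_ja_j,$$

with the same coefficients, where the sums run over the recorded calls of $T$. Since $\iota v\in G_0$, we have $\gamma_j=0$ for $j>l$. Thus $\iota\partial v\in G\cap E_{l+1}=G_0$. Hence $W_0$ is also invariant under $\partial$, and $W\subset W_0$. This proves (9).

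It follows that $\iota$ maps $W\cap V_T$ injectively into the span of those vectors among $a_1,\dots,a_l$ that are answers of $T$. There are therefore at least $c_T$ of them.

(c) Apply the construction in (b) with $\Psi$ as the algorithm. By (9) and Lemma 2.3(b), each symbol $b\in W$ of a nonlinear oracle corresponds to a call recorded while $\Psi$ was running. This call has the same oracle and parameter, and its argument in the final problem is $\iota\partial b$. Distinct symbols give distinct calls, since $\iota$ is injective.

The same run is also a resisting run for the single scheme consisting of $\Psi$ followed by $\Phi$. The evaluation map of that scheme is injective by Lemma 2.3. So the two arguments have the same symbolic value in it. By Lemma 2.1, they agree in every algebraic problem. □

**Remark 3.2.** The proof of (b) does not require the lines of $\Phi$ to be chosen in advance. They may be selected as functions of the values of earlier lines, provided that their number is bounded. Lemma 2.3 is then applied to the list actually executed, and (b) holds with the numbers $c_T$ of the list executed on the final problem. This covers self-adaptive step sizes.

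The next result shows that the dimension bound in Theorem 3.1 is optimal up to a constant factor.

**Theorem 3.3.** *Fix $d\ge1$, and consider schemes with rational coefficients whose only oracle is a single projection $P_C$.*

*(a) There is a scheme with $2d+3$ inputs and $5d+6$ calls whose output is zero in every Hilbert problem on $\mathbb R^d$, but not in every Hilbert problem on $\mathbb R^{d+1}$.*

*(b) It is coNP-hard to decide whether the output of a given scheme is zero in every Hilbert problem on $\mathbb R^d$.*

**Proof.** For inputs $u_0,\dots,u_{d+1}$ assigned to $C$, put

$$z_i=\frac1d\Big(\sum_{j\ne i}u_j-u_i\Big),\qquad \rho_i=z_i-P_Cz_i .$$

We claim that in $\mathbb R^d$ at least one $\rho_i$ vanishes. There is an affine dependence $\sum\gamma_ju_j=0$ with $\sum\gamma_j=0$. Normalize it so that $\gamma_i=1=\max_j|\gamma_j|$ for some $i$. Then

$$z_i=\frac1d\sum_{j\ne i}(1+\gamma_j)u_j .$$

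The weights are nonnegative and sum to $1$. Thus $z_i\in C$ and $\rho_i=0$.

With $D(a,y)=P_C(y+a)-P_Cy$, define

$$a\wedge b=D(a,y+b)-D(a,y),\qquad a\vee b=D(a,y)+b,$$

where each occurrence of $\wedge$ or $\vee$ has its own free input $y$. For every $C$, the vector $a\wedge b$ vanishes if $a=0$ or $b=0$, and $a\vee b$ vanishes if $a=b=0$. If $C$ is as in Lemma 2.4, then in all other cases $y$ can be chosen to make the result nonzero.

(a) Take the output $(\cdots(\rho_0\wedge\rho_1)\wedge\cdots)\wedge\rho_{d+1}$. It uses $2d+3$ inputs and $(d+2)+4(d+1)$ calls. By the claim, it vanishes in $\mathbb R^d$.

In $\mathbb R^{d+1}$, let the $u_i$ be the vertices of a simplex. Each $z_i$ has a negative barycentric coordinate, so some large closed ball contains the simplex and excludes $z_i$. Let $C$ be the intersection of these balls. Then all $\rho_i$ are nonzero, and the free inputs can be chosen successively to make the output nonzero.

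(b) Given a Boolean formula in conjunctive normal form, use a separate group of inputs $u_0,\dots,u_{d+1}$ for each variable. Represent the variable by $\rho_0$ and its negation by $\rho_1\wedge\cdots\wedge\rho_{d+1}$. Combine the literals by $\vee$ and the clauses by $\wedge$, always bracketing from the left. This scheme is constructed in polynomial time.

Suppose that its output is nonzero in some problem on $\mathbb R^d$. Declare a variable true exactly when its vector $\rho_0$ is nonzero. Every clause contains a literal represented by a nonzero vector, and by the claim that literal is true. So the formula is satisfiable.

Conversely, fix a satisfying assignment. Let $v_1,\dots,v_{d+1}$ be the vertices of a simplex in $\mathbb R^d$, and let $v_0$ be its centroid. For $u_j=v_j$ and $i\ge1$, the $i$-th barycentric coordinate of $z_i$ is $-1/(d+1)$. As in (a), choose an intersection $C$ of closed balls that contains the simplex and excludes $z_1,\dots,z_{d+1}$.

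For a false variable take $u_j=v_j$, so that $\rho_1,\dots,\rho_{d+1}$ are nonzero. For a true variable interchange $v_0$ and $v_1$, so that $\rho_0\ne0$. Choosing the free inputs successively makes the output nonzero.

Thus the output vanishes identically exactly when the formula is unsatisfiable. □

We close with three applications.

**Corollary 3.1.** *Let $\lambda_n>0$, $\alpha_n\in[0,1)$ and $\beta_n\in[0,1]$. Then (2) and (3) generate the same sequences. In an infinite-dimensional Hilbert space, an algorithm that computes $x_N$ exactly for all data needs, in the worst case, $2N$ projections onto $C$, $2N$ evaluations of $A$ and $N$ evaluations of $S$. These numbers are attained by (2).*

**Proof.** The first assertion is (L2) with $t=1-\beta_n$. Step $n$ of (2) consists of the calls

$$g_n=Ax_n,\quad y_n=P_C(x_n-\lambda_ng_n),\quad h_n=Ay_n,\quad t_n=P_C(x_n-\lambda_nh_n),\quad s_n=St_n,$$

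followed by $x_{n+1}=\alpha_nx_n+(1-\alpha_n)s_n$.

By induction, the argument of each call has a nonzero coefficient at the most recent symbol. This excludes (R4). For the two projections, the most recent symbol belongs to $A$, which excludes (R1) and (R2). Hence every call creates a symbol.

The output $x_N$ involves the last symbol. Going backwards with $\partial$ and the block projections gives $W=V$. Now apply Theorem 3.2. □

**Remark 3.3.** Theorem 1.1 therefore applies to (3) for arbitrary $\beta_n\in[0,1]$. Theorem 3.1 of Ref. 3 also allows $\alpha_n=0$ for all $n$, and in that generality its conclusion fails. For $C=H=\mathbb R$, $A=0$, $S=-I$, $\alpha_n=\beta_n=0$ and $x_0=1$, one gets $x_n=(-1)^n$.

**Corollary 3.2.** *Let $\Phi$ be a scheme with one input $x\in C$, one output, and the oracles $P_C$ and $A$. Suppose that its output and all arguments of $A$ belong to $C$ in every Hilbert problem. Suppose also that $x_{n+1}=\Phi(x_n)$ converges to a point of $\Omega$ in every Hilbert problem on $\mathbb R^2$ with $\Omega\ne\emptyset$. Then $\Phi$ has at least two calls to $P_C$ and at least two calls to $A$. Korpelevich's step (1) attains both bounds.*

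**Proof.** Suppose that $\Phi$ has at most one call to $P_C$. By the membership criterion in Theorem 3.1, every argument of $A$ before that call is $x$, and the output has the form

$$(1-\theta)x+\theta P_C(\mu x+\tau Ax).$$

So it suffices to exclude schemes with at most one call to $A$.

Take $C=\mathbb R^2$ and $Az=kR(z-z^*)$, where $R$ is the rotation through a right angle and $z^*\ne0$. Then $\Omega=\{z^*\}$ and $\Phi(x)=ax+bA(cx)$ for some real $a,b,c$. Convergence and continuity give $\Phi(z^*)=z^*$, that is,

$$(a-1)z^*+bk(c-1)Rz^*=0.$$

Hence $a=1$ and $bc=b$. It follows that $\|\Phi(x)-z^*\|^2=(1+b^2k^2)\|x-z^*\|^2$, which contradicts convergence from $x_0\neq z^*$. □

**Corollary 3.3.** *For fixed names and inputs, there is a single Hilbert problem on $\ell^2$ with the following property. If two schemes with rational coefficients and parameters have the same outputs in this problem, then they have the same outputs in every algebraic problem.*

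**Proof.** Write all rational schemes one after another, and answer their calls by an infinite resisting run on $\ell^2$. This gives a sequence of regular problems in which each answer, once given, remains valid.

Let each $C$ be the closure of the increasing union of the corresponding sets. Define $A,B,S,L,L^*$ as pointwise weak limits along a free ultrafilter. These limits exist because the mappings are uniformly Lipschitz and bounded at $o$. Monotonicity, Lipschitz bounds, linearity and the adjoint relation pass to the limit. Each $S$ takes values in its weakly closed target. Each $B$ is monotone, continuous and everywhere defined, hence maximal monotone (Ref. 4). We obtain a Hilbert problem.

All answers remain valid in it. For projections this follows from (4), for resolvents from the equation $Bp=(y-p)/r$, and for the other oracles directly.

Any two rational schemes occur in a finite initial part of the list. By Lemma 2.3, the evaluation map of that part is injective. Equal outputs therefore have equal symbolic values, and Lemma 2.1 completes the proof. □

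**Remark 3.4.** Theorem 3.1 compares any given number of iterations of two methods. For stationary one-step methods whose iterates are admissible starting points, comparing one step settles all iterations.

For stationary methods with auxiliary memory, we do not claim that equality of the entire infinite sequences is decidable. Let $\{t_n\}$ be a rational linear recurrence sequence. A method with finite memory can store $p=P_Cx$, where $x$ is a free input, and output $P_C(p+t_n(x-p))$ at step $n$. By Theorem 3.1, these outputs all equal $p$ in every Hilbert problem exactly when $t_n\ge0$ for all $n$. That question thus contains the positivity problem for linear recurrence sequences (Ref. 14).
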